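# Unequal Groups and Rational Voting: A Polygon Law for Turnout

Claude

*Autonomous unpublished manuscript*

## Abstract

A party can raise turnout by rewarding the group that gives it the most votes or by punishing the group that gives it the fewest. We ask which scheme survives when groups differ in their cost of voting relative to what is at stake. We use the Poisson model of Smith, Bueno de Mesquita and LaGatta, with no policy motives, a fixed number of groups, a large stake $s$, and groups too large to run out of voters. With three or more groups, a penalty can sustain turnout of order $s^2$ if and only if each group's relative cost is less than the sum of the others. There is then exactly one such equilibrium, and it is stable when participation grows in proportion to the net gain from voting. For generic costs, every stable equilibrium of the competition for a prize has turnout $O(\log s)$, as does every equilibrium with two groups. The proofs rest on showing that the relative tie densities of three or more independent unit-variance Gaussian variables determine their means up to a common shift.

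## 1 Introduction

Suppose a mayor announces that the less supportive of two wards will be plowed last. If prompt plowing is worth 1,000 times the cost of voting to everyone, then each ward can be induced to cast about 80,000 votes. Now suppose that residents of one ward care about ten percent less. Each ward then casts at most about 1,000 votes. Yet if the mayor adds a third ward, and still punishes only the one that comes last, turnout recovers to roughly 73,000 per ward. (These figures are approximations based on the limits below.)

The reason is that it takes two to tie. A vote matters only when the voter's group is nearly tied with another. In a close race between two groups, both sides are therefore almost equally pivotal, and they cannot both be indifferent about voting unless their costs are almost equal. With three groups there are three possible ties. Small differences in expected turnout shift probability among these ties, and can compensate for large differences in cost. Compensation has a limit, because no group can take part in more ties than all its rivals together.

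We show that this is the only limit. High turnout among three or more groups is possible exactly when their relative costs could be the sides of a polygon. The equilibrium that delivers it is unique. Under the adjustment process we study, it is stable when groups compete to avoid a penalty and unstable when they compete for a prize.

Smith, Bueno de Mesquita and LaGatta (2016), henceforth SBL, argue that prize competition is stable only between two groups, and they advise politicians with rival prizes to pair groups off. In their analysis every voter has the same ratio of cost to benefit. Our results show that, absent policy motives and binding population limits, high turnout in a pair depends on that equality. Once groups differ, two competitors are too few for high turnout and three are too many for a stable prize competition. Penalties escape this dilemma.

## 2 Literature Review

Contingent prizes were introduced by Smith and Bueno de Mesquita (2012). SBL embed them in Myerson's (1998, 2000) Poisson games, and we use their allocation rules unchanged.

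Asymmetry between two sides is well understood. Campbell (1999), Taylor and Yildirim (2010) and Krishna and Morgan (2011) show how costs and intensities shape two-candidate elections. Hirshleifer (1989) and Baik (1998) show that unequal valuations destroy interior equilibria in two-player contests decided by differences in effort. Our two-group result is a version of these observations. Our contribution concerns three or more groups.

For several competitors, the closest voting model is that of Arzumanyan and Polborn (2017), in which all candidates who receive votes are equally likely to win. Xefteris (2019) shows that strategic voting can arise in a more general setting. The idea that a near tie among three candidates lets pivot ratios adjust appears in Myerson and Weber (1993). We determine exactly which ratios close Poisson races can produce, and show that each is produced in one way.

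Within the tournament framework of Lazear and Rosen (1981), Nalebuff and Stiglitz (1983) point to advantages of penalties. Balafoutas, Dutcher, Lindner and Ryvkin (2017) find that penalizing a few losers is often optimal with heterogeneous workers, because weak workers are less discouraged. The advantage we find is a difference in the order of growth of turnout, and we identify its exact range.

Finally, winning probabilities in a random utility model determine the mean utilities up to a shift (Hotz and Miller 1993). They form the gradient of a convex function whose Hessian consists of tie densities; Cotton (2026) gives a recent treatment. We must instead invert the diagonal of that Hessian, known only up to scale. The convexity argument does not apply, and we know of no earlier result of this kind for Gaussian noise.

## 3 Model Setup

There are $K\ge2$ groups. The size of group $k$ is Poisson with mean $n_k$. Each citizen either votes for the party, at cost $c$, or abstains. As in SBL's Propositions 7 and 8, there are no policy motives. The vote totals $A_k$ are independent Poisson variables with means $\lambda_k$.

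Under the *prize rule*, every group with the largest total is rewarded, provided that total is positive. Under the *penalty rule*, a group is punished if its total is strictly the smallest. A member of group $k$ values the prize, or escape from the penalty, at $cs/\theta_k$. We call $s$ the *stake* and $\theta_k>0$ the group's *relative cost*. Throughout, $K$ and $\theta$ are fixed and $s$ is large.

An extra vote changes the fate of group $k$ with probability

$$
P_k=\begin{cases}\Pr(A_k+1=\max_{j\ne k}A_j)+e^{-\sum_j\lambda_j}&\text{(prize)},\\ \Pr(A_k+1=\min_{j\ne k}A_j)&\text{(penalty)}.\end{cases}
$$

No Poisson probability exceeds $\lambda^{-1/2}$, so $P_k\le\lambda_k^{-1/2}$. We assume $n_k>(s/\theta_k)^2$, which ensures that no group runs out of voters. An *equilibrium* is then a vector $\lambda\ge0$ with

$$sP_k\le\theta_k\quad\text{for all }k,\qquad\text{with equality if }\lambda_k>0.$$

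Group $k$ is *active* if $\lambda_k>0$. Out of equilibrium, participation grows at a rate proportional to the net gain from voting:

$$\dot\lambda_k=\lambda_k\,(sP_k/\theta_k-1).\tag{1}$$

An equilibrium is *stable* if it is locally asymptotically stable under (1).

We call $\theta$ *polygonal* if $2\max_k\theta_k<\sum_k\theta_k$, and *borderline* if the two sides are equal. A pair is never polygonal, and an equal pair is borderline.

## 4 Pivotality and Ties

We treat both rules together. Set $\varepsilon=1$ for the prize and $\varepsilon=-1$ for the penalty. The *extreme* total is the largest in the first case and the smallest in the second. Let $\tilde P_k$ be $P_k$ without the term $e^{-\sum\lambda_j}$, and define

$$\omega_{jk}=E\big[A_k\,\mathbf 1\{A_j=A_k\text{ is the extreme total}\}\big].$$

**Proposition 1.** *For every $k$, $\max_{j\neq k}\omega_{jk}\le\lambda_k\tilde P_k\le\sum_{j\neq k}\omega_{jk}$. Moreover, however the groups are labelled,*

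$$0\le\sum_{k\ge2}\lambda_k\tilde P_k-\lambda_1\tilde P_1\le2\sum_{2\le j<k}\omega_{jk}.\tag{2}$$

*Proof.* The Poisson mass function satisfies $\lambda f_\lambda(a-1)=af_\lambda(a)$. Hence $\lambda_k\tilde P_k$ is the expectation of $A_k$ times the indicator that $k$ shares the extreme total with another group. This gives the first claim.

Suppose the extreme is shared, and $t$ of the tied groups are not group 1. This outcome enters the middle of (2) with multiplicity $t-1$ if group 1 is in the tie, and $t\ge2$ otherwise. It enters the right side with multiplicity $t(t-1)$. ∎

### 4.1 Pivots in Large Electorates

Let $X_1,\dots,X_K$ be independent normal variables with means $\mu_k$ and unit variances. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As functions of $t\in\mathbb R$, put

$$z_k=t-\mu_k,\qquad r_k=\frac{\phi(z_k)}{\Phi(z_k)},\qquad m_k=z_k+r_k,\qquad F=\prod_i\Phi(z_i).$$

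Unmarked integrals are over $t\in\mathbb R$. The density of a tie for first place between $j$ and $k$, and the total tie density of $k$, are

$$w_{jk}=\int r_jr_kF,\qquad q_k=\sum_{j\ne k}w_{jk}=E\,\phi\Big(\max_{j\neq k}X_j-\mu_k\Big)=\int z_kr_kF.\tag{3}$$

The last equality is an integration by parts. A common shift of the means changes none of these densities.

The first approximation covers close races. It includes derivatives, which we need for uniqueness and stability. We write $\partial_j$ for $\partial/\partial\mu_j$.

**Proposition 2.** *Let $Q_k(\mu,\ell)=\sqrt\ell\,P_k(\ell\mathbf 1+\varepsilon\sqrt\ell\,\mu)$. As $\ell\to\infty$, uniformly for bounded $\mu$,*

$$Q_k\to q_k,\qquad\partial_jQ_k\to\partial_jq_k,\qquad\ell\,\partial Q_k/\partial\ell\to0.$$

*Proof.* The term $e^{-\sum\lambda_j}$ and its derivatives are negligible, so we may replace $P_k$ by $\tilde P_k$. Condition on the other groups' totals. The local limit theorem for $A_k$ and the central limit theorem for the others give $Q_k\to q_k$ pointwise.

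The function $Q_k$ is entire in $\mu$. For complex $\lambda$ we have $|f_\lambda(a)|=e^{|\lambda|-\operatorname{Re}\lambda}f_{|\lambda|}(a)$, and $|\lambda_j|-\operatorname{Re}\lambda_j$ stays bounded for bounded complex $\mu$. Together with $\tilde P_k\le\lambda_k^{-1/2}$ for real arguments, this bounds $Q_k$ on bounded complex sets. By Vitali's theorem, $Q_k$ and all its $\mu$-derivatives converge locally uniformly.

For bounded $h$, $(1+\partial/\partial\lambda_j)Eh(A)=Eh(A+e_j)$. Adding one vote to every group preserves the pivotal event, so

$$\prod_j(1+\varepsilon\ell^{-1/2}\partial_j)\,Q_k=Q_k.$$

Expanding, and using $\sum_j\partial_jq_k\equiv0$, we obtain

$$\varepsilon\sqrt\ell\sum_j\partial_jQ_k\to-\sum_{i<j}\partial_i\partial_jq_k=\tfrac12\sum_j\partial_j^2q_k.$$

By the chain rule,

$$\ell\frac{\partial Q_k}{\partial\ell}=\tfrac12Q_k+\tfrac12\mu\cdot\nabla Q_k+\varepsilon\sqrt\ell\sum_j\partial_jQ_k\to\tfrac12\Big(q_k+\mu\cdot\nabla q_k+\sum_j\partial_j^2q_k\Big).$$

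With common variance $v$, the tie density is $v^{-1/2}q_k(\mu/\sqrt v)$. It is a Gaussian convolution, so it solves the heat equation $\partial_v=\frac12\sum_j\partial_j^2$. At $v=1$ this says that the limit above is zero. ∎

The second approximation covers races that are close in percentage terms but wide in standard deviations.

**Proposition 3.** *Consider a sequence of profiles with $\ell\to\infty$, $\lambda_k/\ell\to1$ for all $k$, and $L=(\max_k\lambda_k-\min_k\lambda_k)/\sqrt\ell\to\infty$. If $P_j/P_k\to\theta_j/\theta_k$ for all $j,k$, then $\theta$ is borderline and $\sqrt\ell P_k\to0$.*

*Proof.* It suffices to argue along subsequences. Let group 1 have the extreme mean, and put $u_k=\varepsilon(\lambda_1-A_k)/(L\sqrt\ell)$. Label the other groups so that $Eu_k\to y_k$ with $0=y_1\le\dots\le y_K=1$.

Since $L=o(\sqrt\ell)$, Stirling's formula gives each possible value of $u$ the probability

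$$\ell^{-K/2}\exp\big(-\tfrac12L^2|u-y|^2+o(L^2)\big),$$

uniformly on bounded sets. The tie between $j$ and $k$ is the cone $\{u_j=u_k=\min_iu_i\}$. Its intersection with a fixed ball centered on it contains of order $(L\sqrt\ell)^{K-1}$ lattice points.

The part of the cone with $\max_i|u_i|>b$ is negligible for large $b$. On that part, some $i\ne k$ has $|u_i|>b$. Conditioning on all totals except $A_k$ and applying a Chernoff bound shows that it contributes $O(\sqrt\ell\,e^{-L^2(b-1)^2/3})$ to $\omega_{jk}$.

Minimizing $\frac12|u-y|^2$ over the cone therefore gives $\omega_{jk}=\sqrt\ell\exp(-L^2I_{jk}+o(L^2))$, where

$$I_{jk}=\tfrac12\min_{t\ge0}\Big\{\sum_i(t-y_i)_+^2+(y_j-t)_+^2+(y_k-t)_+^2\Big\}.$$

Clearly $I_{jk}\ge I_{1k}$. The term $e^{-\sum\lambda_j}$ is again negligible, so Proposition 1 gives $\sqrt\ell P_k=\exp(-L^2I_{1k}+o(L^2))$ for $k\ge2$.

The minimizer for $I_{1K}$ has $t<1$, so $y_k<1$ would imply $I_{1k}<I_{1K}$. The pivots have bounded ratios, and hence $y_2=\dots=y_K=1$. It follows that $I_{1k}=1/4$, while $I_{jk}=1/3$ for $j,k\ge2$. Thus $\sqrt\ell P_k\to0$, and the right side of (2) is negligible relative to $\lambda_KP_K$. In the limit (2) reads $\theta_1=\sum_{k\ge2}\theta_k$. ∎

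### 4.2 Which Pivots Can a Close Race Produce?

Let $\mathcal H=\{\mu:\sum_k\mu_k=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Let $M(\mu):\mathcal H\to\mathcal H$ be the derivative of $\mu\mapsto\Pi(\log q_1,\dots,\log q_K)$. It records how relative pivots respond to relative positions.

**Theorem 1.** *Let $K\ge3$. For every $\mu$, all eigenvalues of $M(\mu)$ have positive real part. The map $\mu\mapsto q/\sum_kq_k$ is a diffeomorphism from $\mathcal H$ onto*

$$\mathcal P=\Big\{p:\ \sum_kp_k=1,\ \ 0<p_k<\tfrac12\text{ for all }k\Big\}.$$

*Proof.* We first collect three facts.

(a) The function $G(z)=\Phi(z)/\phi(z)=\int_0^\infty e^{zv-v^2/2}\,dv$ and its derivative are positive, increasing and strictly log-convex. We have $r_k=1/G(z_k)$ and $m_k=G'(z_k)/G(z_k)$. Hence $r_k$ is strictly decreasing, and $m_k$ is positive with slope in $(0,1)$. If $\mu_k\le\mu_j$, then $r_k/r_j$ is nonincreasing and at most one.

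(b) Suppose a nonzero continuous function $h$ has integral zero and changes sign once, from positive to negative, at $t_0$. Then $\int r_jh=\int(r_j-r_j(t_0))h>0$.

(c) Let $E_{jk}$ denote expectation given that $j$ and $k$ tie for first place. The level $T$ of the tie has density $r_jr_kF/w_{jk}$. Given $T$, any other $X_i$ has mean $\mu_i-r_i(T)=T-m_i(T)$, which increases with $T$. Differentiating the Gaussian density gives $\partial_i\log w_{jk}=E_{jk}X_i-\mu_i$ for all $i$.

Now label the groups so that $\mu_1$ is largest. For $k\ge2$ and any $j$, define

$$U_{kj}=\partial_j\log\frac{w_{1k}}{q_1},\qquad V_{kj}=\partial_j\log\frac{q_k}{w_{1k}},\qquad N_{kj}=U_{kj}+V_{kj}.$$

Each row sums to zero over $j=1,\dots,K$. The square matrix $N=(N_{kj})_{k,j\ge2}$ represents $M$ in the coordinates $\mu_k-\mu_1$. We construct weights that make $N$ diagonally dominant.

*Step 1. For distinct $j,k\ge2$, we have $U_{kj}<0$ and $V_{kj}\ge2N_{kj}^+$, where $N_{kj}^+=\max(N_{kj},0)$.*

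Put $\tau_k=r_1r_kF/w_{1k}$ and $\sigma_k=z_kr_kF/q_k$. Each integrates to one. Since $\partial_jF=-r_jF$, (3) gives

$$-U_{kj}=\int r_j(\tau_k-\sigma_1),\qquad V_{kj}=\int r_j(\tau_k-\sigma_k),$$

$$V_{kj}-2N_{kj}=\int r_j(\tau_k+\sigma_k-2\sigma_1).$$

The functions $r_k/w_{1k}-z_1/q_1$ and $r_1/w_{1k}-z_k/q_k$ are strictly decreasing, so the first two integrals are positive by (b).

For the third, $w_{1k}\le q_k$ and $r_1+z_k\ge m_1>0$ imply $\tau_k+\sigma_k>0$. For $t\le\mu_1$ we have $\sigma_1\le0$. For $t>\mu_1$ the ratio

$$\frac{\tau_k+\sigma_k}{\sigma_1}=\frac{q_1}{w_{1k}}\frac{r_k}{z_1}+\frac{q_1}{q_k}\frac{z_k}{z_1}\frac{r_k}{r_1}$$

is decreasing. So (b) applies to the third integral as well.

*Step 2. There are weights $x_1=0$ and $x_2,\dots,x_K>0$ with $Ux=0$ and $x_k\le2x_j$ for all $j,k\ge2$.*

Since $q_1=\sum_kw_{1k}$, the positive vector $(w_{1k})$ is a left null vector of $(U_{kj})_{k,j\ge2}$. The off-diagonal entries of this matrix are negative. The Perron–Frobenius theorem therefore supplies a positive right null vector $x$.

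Suppose $x_2,\dots,x_K$ are not all equal. Choose one index attaining their maximum and one attaining their minimum. Name these two indices $a$ and $b$ so that $\mu_a\ge\mu_b$. Put

$$d_j=U_{aj}-U_{bj}=E_{1a}X_j-E_{1b}X_j,\qquad\text{so that}\qquad\sum_{j\ne b}d_j(x_j-x_b)=0.$$

Since $r_a/r_b$ is nondecreasing, $T$ is stochastically at least as large under $E_{1a}$ as under $E_{1b}$. By (c), $d_j\ge0$ for $j\ne a,b$, including $j=1$. Also $d_a-d_1=E_{1b}[X_1-X_a]>0$.

If $x_b$ were the maximum, the displayed sum would be negative. So $x_b$ is the minimum, and

$$0\ge d_a(x_a-x_b)-d_1x_b\ge d_a(x_a-2x_b).$$

*Step 3. Diagonal dominance.*

Fix $k\ge2$ and let $R=\sum_{j\ne1,k}r_j$. By (c),

$$\eta_k:=V_{kk}-V_{k1}=\sum_{j\neq k}\frac{w_{jk}}{q_k}E_{jk}[X_k-X_1]=\frac1{q_k}\int m_1r_kRF>0.$$

The Lemma in the Appendix shows that $\sum_{j\ne1,k}N_{kj}^+\le\frac\pi8\eta_k$. Since $Ux=0$ and the rows of $V$ sum to zero, Steps 1 and 2 give

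$$(Nx)_k=\frac{x_k}2\eta_k+\sum_{j\ne1,k}V_{kj}\Big(x_j-\frac{x_k}2\Big)\ge\frac{x_k}2\eta_k+\sum_{j\ne1,k}N_{kj}^+(2x_j-x_k).$$

Consequently

$$N_{kk}x_k-\sum_{j\ne1,k}|N_{kj}|x_j=(Nx)_k-2\sum_{j\ne1,k}N_{kj}^+x_j\ge\Big(\frac12-\frac\pi8\Big)\eta_kx_k>0.$$

Gershgorin's theorem, applied to the matrix $(N_{kj}x_j/x_k)$, proves the claim about eigenvalues.

*Step 4. Global inversion.*

The map takes values in $\mathcal P$, because $\sum_{j\ne k}q_j-q_k$ is twice the total density of ties not involving $k$. By Step 3 it is a local diffeomorphism.

It is also proper. Otherwise some sequence $\mu^n\to\infty$ in $\mathcal H$ would have images converging to a point $p\in\mathcal P$. Choose $\ell_n$ so large that $|\mu^n|/\sqrt{\ell_n}\to0$ and $Q_k(\mu^n,\ell_n)/q_k(\mu^n)\to1$. Proposition 3 would then make $p$ borderline, a contradiction.

A proper local diffeomorphism between connected manifolds is a covering map. Since $\mathcal P$ is convex, the covering has one sheet. ∎

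Thus each polygonal $\theta$ has a unique $\mu^*\in\mathcal H$ and a unique $\gamma(\theta)>0$ with

$$q(\mu^*)=\gamma(\theta)\,\theta.$$

## 5 Equilibrium Turnout

We begin with equilibria in which every group is active. Write $\ell$ for the average of the $\lambda_k$, and put $\mu=\varepsilon(\lambda-\ell\mathbf 1)/\sqrt\ell\in\mathcal H$.

**Proposition 4.** *Fix either rule and a vector $\theta$ that is not borderline. There is a constant $C$ such that, for all large $s$, the number of equilibria with all groups active and total turnout above $C\log s$ is one if $\theta$ is polygonal and zero otherwise.*

*In the polygonal case this equilibrium has $\ell/s^2\to\gamma(\theta)^2$ and $\mu\to\mu^*$. The Jacobian of (1) there has one eigenvalue tending to $-1/2$. The others are $\sqrt\ell\,(\varepsilon\nu+o(1))$, where $\nu$ runs over the eigenvalues of $M(\mu^*)$.*

*Proof.* Take any sequence of equilibria with all groups active, $s\to\infty$ and $\ell/\log s\to\infty$. Let $A_+$ and $A_-$ be the totals with the largest and smallest means, $\lambda_+$ and $\lambda_-$.

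Suppose $\lambda_-\le(1-\delta)\lambda_+$ for a fixed $\delta>0$. Under the prize rule, the weakest group is pivotal only if $A_-+1\ge A_+$. Under the penalty rule, the same is true of the strongest group. By a Chernoff bound this event has probability exponentially small in $\lambda_+$. But every pivot is at least $\min_k\theta_k/s$, which contradicts $\ell/\log s\to\infty$. Hence $\lambda_k/\ell\to1$ for all $k$.

Since $\theta$ is not borderline, Proposition 3 shows that $\mu$ stays bounded. The equilibrium conditions read $Q_k(\mu,\ell)=\theta_k\sqrt\ell/s$, so at every limit point $q(\mu)$ is proportional to $\theta$. For $K=2$ this is impossible, since $q_1=q_2$. For $K\ge3$, Theorem 1 shows that $\theta$ is polygonal, $\mu\to\mu^*$ and $\sqrt\ell/s\to\gamma(\theta)$.

Conversely, let $\theta$ be polygonal. Use the coordinates $\mu$ and $\rho=\log(\ell/s^2)$. Equilibria with all groups active are the common zeros of

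$$g_k=\log(sP_k/\theta_k)=\log Q_k(\mu,s^2e^\rho)-\log\theta_k-\rho/2.$$

By Proposition 2, $g_k$ converges in $C^1$ on compact sets to $\log q_k(\mu)-\log\theta_k-\rho/2$. By Theorem 1 the limit system has a single zero, at which its derivative is nonsingular. So for large $s$ there is exactly one equilibrium in a fixed small neighborhood of that zero, and it converges to the zero.

If no constant $C$ worked, there would be a sequence of other equilibria with $s\to\infty$ and $\ell/\log s\to\infty$. The first part of the proof rules this out.

Finally, put $\beta_k=(\lambda_k/\ell)(e^{g_k}-1)$ and let $\bar\beta$ be the average of the $\beta_k$. Equation (1) becomes

$$\dot\mu=\varepsilon\sqrt\ell\,\Pi\beta-\bar\beta\mu/2,\qquad\dot\rho=\bar\beta.$$

Its Jacobian at the equilibrium is

$$\begin{pmatrix}\sqrt\ell\,I&0\\0&1\end{pmatrix}\left[\begin{pmatrix}\varepsilon M(\mu^*)&0\\ *&-1/2\end{pmatrix}+o(1)\right].$$

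Dividing by $\sqrt\ell$ and taking limits identifies $K-1$ eigenvalues. The determinant identifies the last. ∎

The overall level of turnout therefore corrects itself under both rules. The rules differ in how they treat gaps between groups, and the sign $\varepsilon$ decides the outcome.

**Theorem 2 (Competition to avoid a penalty).** *Under the penalty rule there is a constant $C=C(\theta)$ such that the following hold for all large $s$.*

1. *If $\theta$ is polygonal, exactly one equilibrium has total turnout above $C\log s$. It is stable, and $\lambda_k\sim\gamma(\theta)^2s^2$ for every $k$.*
2. *If some $\theta_k$ exceeds the sum of the others, every equilibrium has total turnout at most $C\log s$.*
3. *If $K\ge3$ and $\theta$ is borderline, equilibrium turnout is $o(s^2)$.*

*Proof.* If one group is inactive, the other groups have zero pivots and nobody votes. So all groups are active in any equilibrium with positive turnout. Parts 1 and 2 follow from Proposition 4 and Theorem 1 with $\varepsilon=-1$.

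For part 3, suppose $\ell/s^2$ is bounded away from zero along a sequence of equilibria. Then so is $\sqrt\ell P_k$, and $\lambda_k/\ell\to1$ as before. Proposition 3 forces $\mu$ to be bounded. Proposition 2 and Theorem 1 then make $\theta$ polygonal, a contradiction. ∎

Call $\theta$ *generic* if no $\theta_k$ equals the sum of one or more of the other entries. This excludes only finitely many hyperplanes.

**Theorem 3 (Competition for a prize).** *Let $\theta$ be generic. Under the prize rule there is a constant $C=C(\theta)$ such that, for all large $s$, every stable equilibrium has total turnout at most $C\log s$.*

*The equilibria with larger turnout correspond one to one, through their active groups, to the sets $S$ for which $(\theta_k)_{k\in S}$ is polygonal. Each has turnout of order $s^2$, and its Jacobian has $|S|-1$ eigenvalues with positive real part.*

*Proof.* If only group $k$ is active, then $P_k=e^{-\lambda_k}$ and $\lambda_k=\log(s/\theta_k)$. If the active set $S$ has at least two members, their pivots are those of the game played by $S$ alone. Apply Proposition 4 to each of these finitely many games.

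It remains to consider the inactive groups when $(\theta_k)_{k\in S}$ is polygonal. Their pivot is $\prod_{k\in S}\Pr(A_k\le1)$, which is exponentially small in $s^2$. Their members strictly prefer to abstain, and they add only negative eigenvalues to the block triangular Jacobian. Proposition 4 and Theorem 1 with $\varepsilon=1$ give the $|S|-1$ unstable eigenvalues. ∎

Equation (1) gives all groups the same responsiveness. When differences in cost are small, this assumption can be dropped.

**Proposition 5.** *Let $K\ge3$ and let $\theta$ be sufficiently close to $\mathbf 1$. The conclusions on stability and instability in Theorems 2 and 3 remain true if each equation in (1) is multiplied by its own arbitrary positive speed.*

*Proof.* At $\mu=0$, symmetry, shift invariance and Theorem 1 give $\partial_kq_k>0>\partial_jq_k$ for $j\ne k$. These signs persist at $\mu^*$, and they pass to $Q_k$ for large $s$.

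Under the prize rule, the Jacobian on each polygonal active set therefore has positive trace at any speeds. Under the penalty rule, its off-diagonal entries are positive. Moreover, the positive vector $\partial\lambda/\partial\rho=\ell\mathbf 1-\sqrt\ell\mu/2$ is a direction in which every $g_k$ decreases. So the Jacobian has a negative dominant diagonal with respect to these weights, and rescaling its rows preserves that property. ∎

## 6 Choosing the Competitors

Differences in $\theta$ need not reflect differences among citizens. Suppose the penalty is rival, such as a fixed cut in a ward's budget, so that the loss per resident is inversely proportional to $n_k$. Then $\theta$ is proportional to the vector of population shares. For three or more groups with fixed shares, Theorem 2 says that **a collective fine can sustain turnout of order $s^2$ exactly when every group is a minority.**

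This changes how a party should divide the electorate. For a pair competing to avoid a penalty, (2) gives $\theta_1\lambda_1=\theta_2\lambda_2$. A close race thus requires the party to equalize the two relative costs almost exactly. By contrast, any three groups whose relative costs differ by less than a factor of two are polygonal. A party with only rough knowledge of its wards can form trios and threaten the last in each.

Within a polygon, inequality costs only a constant factor. Write $X_k=\mu_k^*+Z_k$, and let $W$ be the index of the largest $X_k$. By (3),

$$\gamma(\theta)\sum_k\theta_k=\sum_kq_k=E\,Z_W\le E\max_kZ_k,$$

with equality only when the $\theta_k$ are equal. For a given total cost, equal groups yield the highest limiting turnout.

Inequality also determines who is punished. The difference $q_j-q_k=\int(r_j-r_k)\sum_{i\ne j,k}r_i\,F$ has the sign of $\mu_j^*-\mu_k^*$. Groups with higher relative costs therefore trail by $O(\sqrt\ell)$ votes and are punished more often. Every group's risk of punishment stays bounded away from zero and one.

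## 7 Conclusions

When groups differ, a close race must give each of them its own probability of being pivotal. With three or more groups, Theorem 1 shows that it can do so exactly when the required probabilities satisfy the polygon inequalities, and then in only one way. Penalties make that race self-correcting, while prizes pull it apart. For generic polygonal costs, the highest stable turnout is quadratic in the stake under a penalty and at most logarithmic under a prize.

These conclusions have limits. The penalty game retains its equilibrium with no turnout. We prove stability throughout the polygonal region for the dynamic (1), and for arbitrary speeds only near equal costs. We also exclude policy motives and groups that vote to capacity, either of which could offset a difference in costs within a pair.

## References

Arzumanyan, M., and M. K. Polborn. 2017. "Costly Voting with Multiple Candidates under Plurality Rule." *Games and Economic Behavior* 106.

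Baik, K. H. 1998. "Difference-Form Contest Success Functions and Effort Levels in Contests." *European Journal of Political Economy* 14.

Balafoutas, L., E. G. Dutcher, F. Lindner and D. Ryvkin. 2017. "The Optimal Allocation of Prizes in Tournaments of Heterogeneous Agents." *Economic Inquiry* 55.

Campbell, C. M. 1999. "Large Electorates and Decisive Minorities." *Journal of Political Economy* 107.

Cotton, P. 2026. "Scalable Inversion of Contests with Correlated Performances, Including Softmax and Multinomial Probit." arXiv:2609.01133.

Hirshleifer, J. 1989. "Conflict and Rent-Seeking Success Functions." *Public Choice* 63.

Hotz, V. J., and R. A. Miller. 1993. "Conditional Choice Probabilities and the Estimation of Dynamic Models." *Review of Economic Studies* 60.

Krishna, V., and J. Morgan. 2011. "Overcoming Ideological Bias in Elections." *Journal of Political Economy* 119.

Lazear, E. P., and S. Rosen. 1981. "Rank-Order Tournaments as Optimum Labor Contracts." *Journal of Political Economy* 89.

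Myerson, R. B. 1998. "Population Uncertainty and Poisson Games." *International Journal of Game Theory* 27.

Myerson, R. B. 2000. "Large Poisson Games." *Journal of Economic Theory* 94.

Myerson, R. B., and R. J. Weber. 1993. "A Theory of Voting Equilibria." *American Political Science Review* 87.

Nalebuff, B. J., and J. E. Stiglitz. 1983. "Prizes and Incentives." *Bell Journal of Economics* 14.

Smith, A., and B. Bueno de Mesquita. 2012. "Contingent Prize Allocation and Pivotal Voting." *British Journal of Political Science* 42.

Smith, A., B. Bueno de Mesquita and T. LaGatta. 2016. "Group Incentives and Rational Voting." arXiv:1106.3102.

Taylor, C. R., and H. Yildirim. 2010. "A Unified Analysis of Rational Voting with Private Values and Group-Specific Costs." *Games and Economic Behavior* 70.

Xefteris, D. 2019. "Strategic Voting When Participation Is Costly." *Games and Economic Behavior* 116.

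## Appendix: Bounding the Positive Cross Effects

We keep the notation from the proof of Theorem 1. In particular, $\mu_1$ is the largest mean, $k\ge2$ is fixed, and $R=\sum_{j\ne1,k}r_j$.

**Lemma.** $\sum_{j\ne1,k}N_{kj}^+\le\frac\pi8\,\eta_k$.

*Proof.* Shift the means so that $\mu_k=0$ and $\mu_1=\Delta\ge0$. If $\Delta=0$, the left side vanishes by symmetry, so assume $\Delta>0$. Define

$$B=\int_{-\infty}^0|t|\,r_kRF,\qquad D=\int(r_1-r_k)F,\qquad H=\int m_1r_kF.$$

Also put $p=\Phi(\Delta/\sqrt2)=\Pr(X_1>X_k)$ and $w=e^{-\Delta^2/4}/(2\sqrt\pi)$. We prove

$$\text{(i)}\ \sum_{j\ne1,k}N_{kj}^+\le\eta_k\,\frac D{q_1}\,\frac BH,\qquad\text{(ii)}\ \frac D{q_1}\le\frac pw,\qquad\text{(iii)}\ \frac BH\le\frac\pi8\,\frac wp.$$

Together these give the Lemma.

*(i)* Since $q_1-q_k=\int(r_1-r_k)RF>0$, the ratio $\kappa=q_k/q_1$ is below one. We have

$$q_kN_{kj}=\int h\,r_jF,\qquad\text{where }h=\kappa z_1r_1-z_kr_k\text{ and }\int hF=0.$$

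On $[0,\Delta]$, $h\le0$. On $(\Delta,\infty)$, the ratio $z_kr_k/(z_1r_1)$ decreases from $\infty$ to $0$. So for some $t_0>\Delta$, $h\le0$ on $[0,t_0]$ and $h\ge0$ beyond $t_0$. For $t<0$ we have $|z_1|r_1\ge|t|r_k$, so $h\le(1-\kappa)|t|r_k$.

Replace $r_j$ by $r_j-r_j(t_0)$ in the integral, which leaves its value unchanged. The region $t\ge0$ now contributes at most zero, and $0\le r_j-r_j(t_0)\le r_j$ for $t<0$. Taking positive parts and summing over $j$ yields

$$\sum_{j\ne1,k}N_{kj}^+\le\frac{(q_1-q_k)B}{q_1q_k}.$$

Next, the ratio

$$\frac{r_1-r_k}{m_1r_k}=\int_0^\Delta\frac{G'(z_1+v)}{G'(z_1)}\,dv$$

is increasing, because $G'$ is log-convex, while $R$ is decreasing. Chebyshev's covariance inequality for the density $m_1r_kF/H$ gives

$$q_1-q_k\le\frac DH\int m_1r_kRF=\frac DH\,q_k\eta_k.$$

This proves (i).

*(ii)* Let $Y=\max_{j\ne1,k}X_j$ have distribution function $F_0$, and put $\alpha=(2p-1)/w$. The number $2p-1$ is the mass that $N(0,2)$ gives to $[-\Delta,\Delta]$, so $\alpha\ge2\Delta$.

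By fact (a), $(r_k/r_1)'=-(m_k-m_1)r_k/r_1\ge-\Delta$. Hence $\psi=\alpha z_1-1+r_k/r_1$ is increasing. Moreover

$$\int\psi\,\phi(z_1)\Phi(z_k)=\alpha w-p+(1-p)=0.$$

Inserting the increasing factor $F_0$ therefore makes the integral nonnegative. The resulting integral is $\alpha q_1-D$. Thus $D/q_1\le\alpha\le p/w$.

*(iii)* We have $RF=\Phi(z_1)\Phi(z_k)F_0'$ and $m_1\Phi(z_1)=E(t-X_1)_+$. Hence

$$B=E\big[(-Y)_+\,\phi(Y)\Phi(Y-\Delta)\big],\qquad H=E\big[(X_k-X_1)_+\mathbf 1\{X_k>Y\}\big].$$

If $X_k>X_1$ and $X_k+X_1>0$, then $X_k>0$. The sum and difference of $X_k$ and $X_1$ are independent, and the sum is positive with probability $p$. Therefore

$$H\ge\Pr(Y<0)\,p\,E(X_k-X_1)_+.$$

It now suffices to show that $u\,\phi(u)\Phi(-u-\Delta)\le\frac\pi8\,w\,E(X_k-X_1)_+$ for all $u>0$. After cancelling $e^{-\Delta^2/2}/(2\pi)$, this reads

$$ue^{-u^2/2}\int_u^\infty e^{-v^2/2}e^{-\Delta v}\,dv\le\frac\pi4\int_0^\infty ve^{-v^2}e^{-\Delta v}\,dv.\tag{4}$$

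For any $b\ge u$, the bound $ue^{-u^2/2}\le\int_0^ue^{-v^2/2}dv$ and the inequality of arithmetic and geometric means give

$$ue^{-u^2/2}\int_u^be^{-v^2/2}dv\le\frac14\Big(\int_0^be^{-v^2/2}dv\Big)^2\le\frac\pi8\big(1-e^{-b^2}\big)=\frac\pi4\int_0^bve^{-v^2}dv.$$

The second inequality encloses the square $[0,b]^2$ in a quarter disc of radius $\sqrt2\,b$. Multiply by $\Delta e^{-\Delta b}$, and integrate the left side over $b\ge u$ and the right side over $b\ge0$. This gives (4). ∎
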